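# A Short Convergence Proof for Online Learning in Hedonic Project Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the convergence theorems of Valizadeh, Zhang, Mubin and Telikani for DOS-PGA, a momentum method for hedonic project games. They cannot be proved as printed: with the prescribed step size $1/T$, they fail on a noiseless game with two projects. We correct the step size and prove the advertised rates for the same updates and time-averaged output, without the non-vanishing term of the original bounds. The assumed concavity makes the potential affine, so the $\mathcal O(T^{-1/3})$ bound takes one induction and one telescoping sum. One more telescoping sum gives $\mathcal O(T^{-1/2})$ for both momentum variants. Since concavity is very restrictive, we also obtain both advertised sample complexities without it, from bandit feedback, using a best-response procedure.

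## 1 INTRODUCTION

Two colleagues must each join one of two projects. The first project is better for each of them, whatever the other does. They start undecided and adjust their plans $T$ times, each time by $1/T$ times the advantage they perceive. Will a long deliberation bring them to the better project? It need not, because doubling the number of adjustments halves the size of each. How large should the adjustments be, and how much analysis is needed to show that they work?

Valizadeh et al. [2026], henceforth VZMT, study such dynamics in additive separable hedonic project games (ASHPGs). Their main result, Theorems 1–3, bounds the potential gap and Nash gap of their algorithm DOS-PGA when the potential is concave. The situation above contradicts these bounds (Proposition 1), so we prove a corrected statement. Table 1 summarises the results.

Table 1: Claims of VZMT and their counterparts here.

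| Claim in VZMT | Proved here | Change |
|---|---|---|
| Theorems 1–2: gap $\mathcal O(T^{-1/3})$ | Theorem 1, Corollary 1 | Step size |
| Theorem 3: gap $\mathcal O(T^{-1/2})$ | Theorem 2, Corollary 2 | Step size, lower-order terms |
| $\mathcal O(n^6/\varepsilon^3)$ and $\mathcal O(n^4/\varepsilon^2)$ rounds without concavity | Theorem 3 | Different algorithm and output |

The simplification is that, under concavity, the momentum tracks a *constant* vector. We therefore need no Lipschitz estimate, no control of gradient drift and no contraction argument. Complete proofs are in the Appendix, and they use no lemma of VZMT.

## 2 RELATED WORKS

The closest analysis is that of Stochastic Continuous Greedy by Mokhtari et al. [2018]. It supplies the momentum schedule of DOS-PGA, and its bound has the same three-term shape. It combines a variance recursion for a moving gradient, a smoothness inequality and a contraction by $1-1/T$. There the step $1/T$ multiplies a feasible point, whereas in DOS-PGA it multiplies a gradient that may be small. The Hessian correction is due to Zhang et al. [2020]. Our comparison with VZMT rests on their proceedings text; we did not have its appendix.

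Our tools are standard. Telescoping distances under projection follows Zinkevich [2003]. Telescoping an inner product with the momentum appears in Ghadimi et al. [2015] and Alacaoglu et al. [2020]. Lyapunov functions containing the squared momentum error appear in Cutkosky and Orabona [2019] and Gao et al. [2024]. Remark 2 of VZMT already observes that concavity forces the Hessian to vanish. They present this as a limitation, and we use it as the proof.

Learning equilibria from limited feedback has been studied for congestion games by Cui et al. [2022], potential games by Dong et al. [2024], and hedonic games by Cohen and Agmon [2025]. Section 4 is a noisy form of the improvement argument of Monderer and Shapley [1996]. Its communication-free variant is a random-order relative of Nash-CA, for which Song et al. [2022] proved $\tilde{\mathcal O}(\varepsilon^{-3})$ sample complexity.

## 3 DEFINITIONS AND NOTATION

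### 3.1 STATIC GAME MODEL

Each of $n$ agents chooses one of $m\ge2$ projects. Project $j$ has reward $r(j)\in[0,r_{\max}]$, and $C_j(\mathbf s)$ is the set of agents choosing it in the profile $\mathbf s$. Given $\gamma\ge0$ and symmetric preferences $\bar p_i(k)=\bar p_k(i)$, agent $i$ has utility
$$\bar u_i(\mathbf s)=\frac{r(s_i)}{|C_{s_i}(\mathbf s)|}+\gamma\sum_{k\in C_{s_i}(\mathbf s)\setminus\{i\}}\bar p_i(k).$$
Joint policies form a product of simplices $\Delta\subset\mathbb R^{nm}$ of diameter $D=\sqrt{2n}$, whose vertices are the pure profiles. The Nash gap $\mathsf{NG}(\pi)$ is the largest expected gain available to one deviating agent.

### 3.2 ONLINE LEARNING MODEL

In each round, every $\bar p_i(k)$ is replaced by an independent draw with that mean and absolute value at most $p_{\max}$. Under *semi-bandit feedback* an agent sees each term of her realised utility. Under *bandit feedback* she sees only the sum.

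### 3.3 THE POTENTIAL FUNCTION

Adding the potentials of Rosenthal [1973] and Bogomolnaia and Jackson [2002] gives
$$\Phi(\mathbf s)=\sum_j\sum_{z=1}^{|C_j(\mathbf s)|}\frac{r(j)}z+\gamma\sum_{i<k:\ s_i=s_k}\bar p_i(k).$$
Write $\Phi(\pi)=\mathbb E_{\mathbf s\sim\pi}\Phi(\mathbf s)$ and $\Phi^\dagger=\max_\Delta\Phi$. Removing agent $i$ lowers $\Phi(\mathbf s)$ by exactly $\bar u_i(\mathbf s)$. Hence a unilateral deviation changes $\Phi$ by the deviator's gain, and
$$\mathsf{NG}(\pi)\le h(\pi):=\Phi^\dagger-\Phi(\pi).\tag{1}$$

All three theorems of VZMT make the following assumption, their Assumption 5.

**Assumption 1** (Concavity)**.** *$\Phi$ is concave on $\Delta$.*

**Lemma 1.** *Under Assumption 1, there is a vector $g$, each of whose $n$ blocks sums to zero, such that*
$$\Phi(\pi')-\Phi(\pi)=\langle g,\pi'-\pi\rangle\qquad(\pi,\pi'\in\Delta).\tag{2}$$
*If $n\ge3$, then $g=0$.*

### 3.4 DISTRIBUTED ONE-SAMPLE ALGORITHM

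DOS-PGA starts from the uniform policy $\pi^0=\pi^1$ and $d^0=0$. With $\rho_t=4/(t+8)^{2/3}$, it sets
$$d^t=(1-\rho_t)(d^{t-1}+c^t)+\rho_t\hat g^t,\qquad \pi^{t+1}=\Pi_\Delta[\pi^t+\eta d^t],\tag{3}$$
and returns $\bar\pi^T=\frac1T\sum_{t=1}^T\pi^t$. Here $\hat g^t$ estimates $\nabla\Phi(\pi^t)$.

- **Option A:** $c^t=0$.
- **Option B:** $c^t=\hat J^t(\pi^t-\pi^{t-1})$, where $\hat J^t$ estimates $\nabla^2\Phi$ at a uniformly random point of the segment $[\pi^{t-1},\pi^t]$.

#### 3.4.1 Stochastic Gradient Estimation

Adding a constant to an agent's block does not affect the projection. We therefore centre all gradients and corrections so that their blocks sum to zero. Centring is an orthogonal projection, so it preserves unbiasedness and error bounds.

**Assumption 2** (Estimators)**.** *Given the past, $\hat g^t$ is unbiased, and each agent's block has mean-square error at most $\sigma^2$. In Option B, given the past and the sampled point, $\hat J^t$ is unbiased, and each agent's block has mean-square error at most $\sigma_H^2$ in operator norm. In Option A, put $\sigma_H=0$.*

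These are the error bounds in Assumption 3 and equation (20) of VZMT, together with the unbiasedness they use in Sections 3.4.1 and 3.4.3. As in their theorems, the feedback model enters only through the variance constants.

#### 3.4.2 The Printed Bounds

For Option A with $\eta=1/T$, VZMT bound the expectations of both $h(\bar\pi^T)$ and $\mathsf{NG}(\bar\pi^T)$ by
$$\frac{h(\pi^1)}{e}+\frac{3D\sqrt Q}{T^{1/3}}+\frac{LD^2}{2T},\tag{4}$$
where $L$ is a Lipschitz constant of $\nabla\Phi$. For Option B, they bound the expected Nash gap by
$$\frac{h(\pi^1)}{e}+\mathcal O\!\left(\frac{D(\sigma+\sigma_HD/T)}{\sqrt T}\right).\tag{5}$$
Their main text does not define $Q$. The corresponding constant in Lemma 2 of Mokhtari et al. [2018] is
$$Q=\max\{9^{2/3}\|\nabla\Phi(\pi^1)\|^2,\ 16\sigma^2+3L^2D^2\}.$$

**Proposition 1.** *For each $n\in\{1,2\}$, there is an ASHPG satisfying Assumption 1 on which either option, with exact estimates and $\eta=1/T$, satisfies*
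$$\mathsf{NG}(\bar\pi^T)>\tfrac3{16}>h(\pi^1)/e\qquad\text{for all }T.$$
*Thus (4) and (5) fail for large $T$, whatever their constants.*

#### 3.4.3 Convergence Analysis

**Theorem 1.** *Under Assumptions 1–2, let $Q_0=\max\{\|g\|^2,2\sigma^2\}$. For every $\eta>0$, Option A satisfies*
$$\mathbb E\,\mathsf{NG}(\bar\pi^T)\le\mathbb E\,h(\bar\pi^T)\le\frac{D^2}{2\eta T}+\frac{3D\sqrt{Q_0}}{T^{1/3}}.$$

**Corollary 1.** *Let $Q>0$ satisfy $Q\ge4Q_0$, as the constant above does. For every $\eta\ge D/(3\sqrt Q\,T^{2/3})$, both expected gaps are at most $3D\sqrt Q/T^{1/3}$. Hence (4) holds even without its first and last terms, and $\mathcal O(D^3Q^{3/2}/\varepsilon^3)$ rounds give expected Nash gap at most $\varepsilon$.*

With a tuned step size, the faster rate holds with or without the Hessian correction.

**Theorem 2.** *Under Assumptions 1–2, let $G>0$ satisfy $G\ge\|g\|$, and put $1/\eta=2\sigma\sqrt T+6\sigma_HT^{1/3}+G$. Both options satisfy*
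$$\mathbb E\,\mathsf{NG}(\bar\pi^T)\le\mathbb E\,h(\bar\pi^T)\le D\left(\frac{8\sigma}{\sqrt T}+\frac{12\sigma_H}{T^{2/3}}+\frac{6G}T\right).$$

**Corollary 2.** *Take $\sigma>0$ with $\sigma^2\ge4m[r_{\max}^2+\gamma^2(n-1)^2p_{\max}^2]$, the variance bound of VZMT. Then one may choose $G=\sigma$, and $\mathcal O(D^2(\sigma^2+\sigma_H^2)/\varepsilon^2)$ rounds give expected Nash gap at most $\varepsilon$. For $T\ge(\sigma_H/\sigma)^6$, bound (5) holds without its first term.*

**Remark 1.** Like the analysis of VZMT, these theorems treat the estimators as unbiased. Their optimistic plug-in estimates are not exactly unbiased, and we do not analyse that bias. VZMT also assert that DOS-PGA keeps its rates without concavity, which we do not prove. The next section removes both assumptions by changing the algorithm.

## 4 ANALYSIS WITHOUT CONCAVITY

Fix a margin $\tau>0$ and a number of stages $K$, and start all agents on project 1. In each stage, a shared random schedule selects one agent $i$, uniformly and independently. She estimates $\bar u_i(j,\mathbf s_{-i})$ for every $j$, adds $\tau$ to the estimate for her current project, and moves to a maximiser. The output $\hat{\mathbf s}$ is the profile at the start of a uniformly random stage.

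The estimates are formed in one of two ways, matching the communication allowed to Options A and B.

- **No communication.** The selected agent plays each project $b$ times while the others stay put, and averages her payoffs.
- **Broadcast moves.** Before the first stage, each agent visits each project alone and so learns $r$. Each pair then spends $b$ rounds alone on project 1. Subtracting $r(1)/2$ from her average payoff gives agent $i$ an estimate of $\gamma\bar p_i(k)$. Later moves are announced, and agents substitute these estimates into $\bar u_i$.

**Theorem 3.** *Consider any symmetric ASHPG under either feedback model, and let $0<\varepsilon\le1$. For suitable $\tau,K,b$, we have $\mathbb E\,\mathsf{NG}(\hat{\mathbf s})\le\varepsilon$ after*

1. *$\mathcal O(n^4m\log(nm)/\varepsilon^3)$ rounds with no communication;*
2. *$\mathcal O(n^4/\varepsilon^2+nm)$ rounds with broadcast moves.*

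*The implied constants depend only on $r_{\max}$ and $\gamma p_{\max}$.*

The estimate $\sigma^2=\mathcal O(n^3)$ of VZMT corresponds to $m=\mathcal O(n)$. In that regime, these bounds are within their $\mathcal O(n^6/\varepsilon^3)$ and $\mathcal O(n^4/\varepsilon^2)$, respectively.

## 5 CONCLUSION

The printed guarantees for DOS-PGA fail because its step size is too small. Once this is corrected, the advertised rates follow from elementary estimates for a fixed linear objective. For general symmetric ASHPGs, noisy best responses attain the advertised sample complexities. We leave open whether DOS-PGA itself does so.

## APPENDIX

### A.1 PROOF OF LEMMA 1

Let $\ell$ be the affine function tangent to $\Phi$ at the uniform policy $\pi^1$. Concavity gives $\ell\ge\Phi$ on $\Delta$. A vertex $\mathbf s\sim\pi$ has mean $\pi$, so
$$\mathbb E_{\mathbf s\sim\pi}[\ell(\mathbf s)-\Phi(\mathbf s)]=\ell(\pi)-\Phi(\pi).$$
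At $\pi^1$ the right side is zero and every vertex has positive probability. Thus $\ell=\Phi$ at every vertex, and the same identity extends this to $\Delta$. This proves (2).

Now fix an agent $i$ and projects $j\ne l$. By (2),
$$\bar u_i(j,\mathbf s_{-i})-\bar u_i(l,\mathbf s_{-i})=g_i(j)-g_i(l)\qquad\text{for all }\mathbf s_{-i}.$$
Apply this with $z$ of the other agents on $j$ and the rest on $l$, and again with the two groups exchanged. On adding, the preferences cancel:
$$2\big(g_i(j)-g_i(l)\big)=\big(r(j)-r(l)\big)\Big(\frac1{z+1}+\frac1{n-z}\Big).$$
If $n\ge3$, the last factor exceeds $1$ at $z=0$ and is at most $1$ at $z=1$. Hence both sides vanish, and $g=0$. ∎

### A.2 PROOF OF PROPOSITION 1

Let $m=2$. For $n=1$, take $r=(3/2,1)$; here the semi-bandit estimator of VZMT is itself exact. For $n=2$, take $r=(5/3,1)$ and $\gamma\bar p_1(2)=2/3$. In both games, project 1 gives each agent exactly $1/2$ more than project 2, whatever anyone else does. So $\Phi$ is affine, the exact centred correction is zero, and
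$$h(\pi^1)/e=n/(4e)<3/16.$$
By (3), $0\le d_i^t(1)-d_i^t(2)\le1/2$. A projected step raises $\pi_i(1)$ by at most $\eta/2$ times this difference, so $\pi_i^t(1)\le\frac12+\frac{t-1}{4T}$. Averaging gives $\bar\pi_i^T(1)<5/8$, whence $\mathsf{NG}(\bar\pi^T)>\frac12\cdot\frac38$. ∎

### A.3 PROOF OF THEOREM 1 AND COROLLARY 1

**Setup for both options.** If $g=0$, all gaps vanish, so by Lemma 1 we may assume $n\le2$. Fix a maximiser $v$ of $\Phi$ and write
$$h_t=h(\pi^t),\qquad R_t=\|\pi^t-v\|^2,\qquad \delta_t=\pi^{t+1}-\pi^t,\qquad \xi_t=d^t-g.$$
By (1) and (2), it suffices to bound the expectation of $h(\bar\pi^T)=\frac1T\sum_{t=1}^Th_t$.

Put $w_t=1/\rho_t=(t+8)^{2/3}/4$. This sequence is concave, starts at $w_0=1$, and has increments in $[0,1/12]$.

The projection satisfies $\langle\eta d^t-\delta_t,x-\pi^{t+1}\rangle\le0$ for all $x\in\Delta$. By (2), this reads
$$h_{t+1}-h(x)\le\langle\xi_t-\delta_t/\eta,\ \pi^{t+1}-x\rangle.\tag{6}$$
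Take $x=v$ and use $2\langle\delta_t,\pi^{t+1}-v\rangle=R_{t+1}-R_t+\|\delta_t\|^2$ to obtain
$$h_{t+1}\le\langle\xi_t,\pi^{t+1}-v\rangle+\frac{R_t-R_{t+1}}{2\eta}.\tag{7}$$

**Option A.** We claim that $\mathbb E\|\xi_t\|^2\le\rho_tQ_0$. This holds at $t=0$, since $\xi_0=-g$. For $t\ge1$, we have $\xi_t=(1-\rho_t)\xi_{t-1}+\rho_t(\hat g^t-g)$. The noise has conditional mean zero and second moment at most $n\sigma^2\le Q_0$. Also $(1-\rho_t)\rho_{t-1}\le\rho_t$, because $w_t-1\le w_{t-1}$. By induction,
$$\mathbb E\|\xi_t\|^2\le(1-\rho_t)^2\rho_{t-1}Q_0+\rho_t^2Q_0\le\rho_tQ_0.$$
Sum (7) over $1\le t<T$ and add $h_1\le D\|\xi_0\|$:
$$\sum_{t=1}^T\mathbb Eh_t\le\frac{D^2}{2\eta}+D\sqrt{Q_0}\sum_{t=0}^{T-1}\frac2{(t+8)^{1/3}}\le\frac{D^2}{2\eta}+3D\sqrt{Q_0}\,T^{2/3}.$$
Dividing by $T$ proves Theorem 1. Under the conditions of Corollary 1, each of its two terms is at most $\frac32D\sqrt Q/T^{1/3}$. ∎

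### A.4 PROOF OF THEOREM 2 AND COROLLARY 2

Keep the setup of A.3. The numbers $\theta_t=1-(w_{t+1}-w_t)$ are nondecreasing and lie in $[11/12,1]$. Define
$$y_t=(w_t-1)\xi_{t-1},\qquad\zeta_t=\hat g^t-g+(w_t-1)c^t,\qquad B_t=\frac{w_t\|\delta_t\|^2}{2\eta}.$$
Then (3) gives $y_t+\zeta_t=w_t\xi_t$, and by definition $y_{t+1}=(w_t-\theta_t)\xi_t$.

**The noise.** The centred gradient is constant on $\Delta$, so the exact correction is zero. Hence $\zeta_t$ has conditional mean zero, and $\mathbb E\|c^t\|^2\le n\sigma_H^2\,\mathbb E\|\delta_{t-1}\|^2$. The choice of $\eta$ and $w_T\le(9T)^{2/3}/4$ give $12n\eta^2\sigma_H^2w_T\le9^{2/3}/6<1$. For $t\le T$, therefore,
$$3\eta\,\mathbb E\|\zeta_t\|^2\le6\eta n\sigma^2+6\eta n\sigma_H^2w_{t-1}^2\,\mathbb E\|\delta_{t-1}\|^2\le6\eta n\sigma^2+\mathbb EB_{t-1}.\tag{8}$$

**One round.** Take $x=\pi^t$ in (6) and use $2\langle\xi_t,\delta_t\rangle\le2\eta\|\xi_t\|^2+\|\delta_t\|^2/(2\eta)$:
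$$w_t(h_{t+1}-h_t)+B_t\le w_t\big(2\eta\|\xi_t\|^2-\langle\xi_t,\delta_t\rangle\big).\tag{9}$$
Let $F_t=\langle y_t,\pi^t-v\rangle+3\eta\|y_t\|^2$. Since $y_t$ and $\pi^t$ are determined by the past,
$$\mathbb E\big[F_t+3\eta\|\zeta_t\|^2\big]=\mathbb E\big[w_t\langle\xi_t,\pi^t-v\rangle+3\eta w_t^2\|\xi_t\|^2\big].$$
Subtract $\mathbb EF_{t+1}$ and use $3\big(w_t^2-(w_t-\theta_t)^2\big)\ge3\theta_tw_t\ge2w_t$:
$$\mathbb E\big[F_t-F_{t+1}+3\eta\|\zeta_t\|^2\big]\ge\mathbb E\Big[\theta_t\langle\xi_t,\pi^{t+1}-v\rangle+w_t\big(2\eta\|\xi_t\|^2-\langle\xi_t,\delta_t\rangle\big)\Big].$$
Substituting (7), (8) and (9) yields
$$\mathbb E\big[(\theta_t+w_t)h_{t+1}-w_th_t\big]\le\mathbb E\Big[F_t-F_{t+1}+B_{t-1}-B_t+\frac{\theta_t(R_t-R_{t+1})}{2\eta}\Big]+6\eta n\sigma^2.$$

**Summation.** Sum over $1\le t\le T$, noting the following.

- All $h_t$ are nonnegative. Their coefficients are $-w_1\ge-13/12$ for $t=1$, then $2\theta_{t-1}-1\ge5/6$ for $2\le t\le T$, and a positive number for $t=T+1$.
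- Since $y_1=-(w_1-1)g$, we have $F_1\le h_1/12+\eta\|g\|^2/48$. Completing the square gives $F_{T+1}\ge-D^2/(12\eta)$.
- We have $B_0=0\le B_T$. Since $\theta_t$ is nondecreasing, $\sum_t\theta_t(R_t-R_{t+1})\le\theta_TD^2\le D^2$.

It follows that
$$\frac56\sum_{t=1}^T\mathbb Eh_t\le\frac{7D^2}{12\eta}+6\eta n\sigma^2T+2h_1+\frac{\eta\|g\|^2}{48}.$$
Using $h_1\le DG$ and $\eta G\le1$, we get
$$\mathbb Eh(\bar\pi^T)\le\frac{D^2}{\eta T}+8\eta n\sigma^2+\frac{4DG}T.$$
Since $n\le2$, we have $n\le D\le2$. Substituting $\eta$ proves Theorem 2.

For Corollary 2, each block $g_i$ is a centred vector of utilities, so
$$\|g\|^2\le nm\big(r_{\max}+\gamma(n-1)p_{\max}\big)^2\le\sigma^2.$$
With $G=\sigma$, the bound of Theorem 2 is at most $D(14\sigma+12\sigma_HT^{-1/6})/\sqrt T$, which gives both claims. ∎

### A.5 PROOF OF THEOREM 3

Only total payoffs are used, so the proof covers both feedback models. Fix $P>0$ with $P\ge\gamma p_{\max}$. Then $\max\Phi-\min\Phi\le W:=nr_{\max}+n^2P$. Take $\tau=\varepsilon/4$ and $K=\lceil nW/\tau\rceil=\mathcal O(n^3/\varepsilon)$.

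Consider a stage starting at $\mathbf s$. Let $\Gamma_i$ be the true gain agent $i$ would make if selected. Let $Y_i$ be the largest minus the smallest of her $m$ estimation errors. We choose $b$ below so that
$$\mathbb E(Y_i-\tau)_+\le\tau/n.\tag{10}$$
She moves only for an estimated gain of at least $\tau$, so $\Gamma_i\ge-(Y_i-\tau)_+$. Her choice is also within $\tau+Y_i$ of a best response. Apply the second fact to an agent attaining $\mathsf{NG}(\mathbf s)$ and the first to the others:
$$\sum_i\Gamma_i\ge\mathsf{NG}(\mathbf s)-2\tau-\sum_i(Y_i-\tau)_+.$$
The expected increase of $\Phi$ in the stage is $\frac1n\mathbb E\sum_i\Gamma_i$. Summing over the stages gives
$$\mathbb E\,\mathsf{NG}(\hat{\mathbf s})\le nW/K+3\tau\le\varepsilon.$$
It remains to verify (10).

**No communication.** Hoeffding [1963] shows that a sum of $q$ independent centred variables, each confined to an interval of length $a$, exceeds $x>0$ with probability at most $\exp(-2x^2/(qa^2))$. Given the past, the difference of two estimation errors is such a sum, with $q\le nb$ and $a=2P/b$.

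Put $\lambda=\ln(nm^2)>1$ and $b=\lceil2nP^2\lambda/\tau^2\rceil$. A union bound gives $\Pr(Y_i>x)\le m^2e^{-\lambda x/\tau}$ for $x\ge\tau$. Integrating over $x\ge\tau$ proves (10). The procedure takes $Kmb=\mathcal O(n^4m\log(nm)/\varepsilon^3)$ rounds.

**Broadcast moves.** Let $Z_{ik}$ be the error in agent $i$'s estimate of $\gamma\bar p_i(k)$. These errors are independent over $k$, and $\mathbb EZ_{ik}^2\le P^2/b$. Each other agent occupies one project, so at every profile
$$Y_i\le S_i:=\sum_{k\ne i}|Z_{ik}|.$$
With $b=\lceil4n^2P^2/\tau^2\rceil$, we have $\mathbb ES_i\le\tau/2$ and $\operatorname{Var}S_i\le\tau^2/(4n)$. Applying $(x-\tau/2)_+\le x^2/(2\tau)$ to $x=S_i-\mathbb ES_i$ proves (10). The procedure takes $nm+\binom n2b+K=\mathcal O(n^4/\varepsilon^2+nm)$ rounds. ∎
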